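# On the sharp constant for typical superlinear convergence of Broyden's method for equations with nondifferentiable terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified Broyden method for $F(x)=y$ when $F$ is only Lipschitz continuous. Let the starting point $x_0$ be a Lebesgue point of $F'$ with $F'(x_0)$ nonsingular, and let $\kappa$ be a Lipschitz constant of $F'(x_0)^{-1}F-\mathrm{id}$ near $x_0$. If $\kappa<1/2$ and the initial matrix is close to $F'(x_0)$, the method converges q-superlinearly for a set of solutions of density one at $x_0$. The constant $1/2$ is sharp in every dimension $n\ge5$. Given $\kappa\in(1/2,1)$ and a distribution of initial data, we construct $F=\mathrm{id}+g$, where $g$ is $\kappa$-Lipschitz and $g'=0$ on most of the unit cube, such that for almost all solutions in that set and almost all initial data the method does not even converge q-linearly.

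*Key words and phrases:* Convergence theorems, Broyden's method, nonlinear equations, nondifferentiable terms, sharp constants.

## 1. Introduction

For a system $F(x)=y$ in $R^n$, the method of Broyden (1965) reads

$$
\begin{aligned}
&x_{k+1}=x_k+s_k,\qquad s_k=-B_k^{-1}r_k,\qquad r_k=F(x_k)-y,\\
&B_{k+1}=B_k+r_{k+1}s_k^\top/s_k^\top s_k .
\end{aligned}\tag{1.1}
$$

The iteration *stops* if $r_k=0$ and *breaks down* if $B_k$ is singular. For a solution $x^*$, put $\rho_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|$, with $\rho_k=0$ after stopping. Convergence is q-linear if $\limsup\rho_k<1$ and q-superlinear if $\rho_k\to0$.

Broyden *et al.* (1973) proved local q-superlinear convergence when $F'$ is Hölder continuous and $F'(x^*)$ is nonsingular. Griewank (1987) developed the theory in Hilbert space. Lin *et al.* (2021) obtained error bounds of the form $(C/\sqrt k)^k$ for smooth equations.

Chen (1990) considered

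$$F=f+g,\tag{1.2}$$

where $f$ is smooth and $g$ satisfies only a Lipschitz condition. Chen's iteration updates $B_k$ with differences of $f$ alone, and so gives up the secant equation for $F$. It is locally linearly convergent if $f'(x^*)^{-1}g$ has Lipschitz constant $e<1/3$, and superlinearly convergent if also $g'(x^*)=0$. Later superlinear results for nonsmooth equations use additional regularity at the solution (Ip and Kyparisis (1992), Qi (1997)) or the structure of the nonsmooth term (Sun and Han (1997), Potra *et al.* (1998)).

In this paper we ask whether $g$ really has to be kept out of the update. By Rademacher's theorem, $F$ is differentiable at almost every point. One might therefore expect (1.1) itself to converge superlinearly for a typical right-hand side. The classical proof does not apply, because the remainders in Rademacher's theorem need not be summable along the iteration. We know of no published result that decides the question.

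The answer depends on the constant in the inequality

$$\|F'(x_0)^{-1}(F(x)-F(\tilde x))-(x-\tilde x)\|\le\kappa\|x-\tilde x\|\qquad(x,\tilde x\text{ near }x_0).\tag{1.3}$$

The expectation is correct, in the sense of density at $x_0$, when $\kappa<1/2$. For $n\ge5$ it is false for every $\kappa>1/2$. In our counterexample, Chen's iteration converges q-superlinearly at the very solutions where (1.1) fails.

In Section 2, we prove the local convergence theorem for $\kappa<1/2$. The proof combines the Frobenius norm argument of Broyden *et al.* (1973), a square function estimate of Dorronsoro (1985) and a martingale argument. In Section 3, we construct the counterexample for $\kappa>1/2$, which is the main result.

## 2. Convergence analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The open ball with center $x$ and radius $R$ is $S(x,R)$, and $|A|$ is Lebesgue measure. In this section, $C$ denotes constants depending only on $n$ and $\kappa$.

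Let $F=\mathrm{id}+h$ on $R^n$, with $\operatorname{Lip}h\le\kappa<1/2$. Put

$$\eta=(1-2\kappa)/400,\qquad\lambda=(2\kappa+323\eta)/(1-\eta)<1,$$

and let $\sigma_k=\|s_k\|$ and $\theta_k=\|r_{k+1}\|/\sigma_k$. For the purpose of the proof, we replace the update in (1.1) by

$$B_{k+1}=\Pi(B_k+D_k),\qquad D_k=\chi(\theta_k/\eta)\,r_{k+1}s_k^\top/\sigma_k^2 .\tag{2.1}$$

Here $\chi(u)=\max(0,\min(1,2-u))$, and $\Pi$ is the nearest point projection onto $\{B:\|B-I\|_F\le\eta\}$. If $s_k=0$, we set $\theta_k=0$ and $D_k=0$. The update is *unmodified* if $\theta_k\le\eta$ and $\Pi$ has no effect.

**LEMMA 2.1.** *Let $\|B_0-I\|_F\le\eta$. Run (2.1) from the same $(x_0,B_0)$ with right-hand sides $y$ and $\tilde y$, and put $\delta=\|y-\tilde y\|$. Then for $k\ge1$,*

$$\sigma_k\le\min(1/2,\,2\theta_{k-1})\,\sigma_{k-1},\tag{2.2}$$

$$(1-\lambda)\delta\le\|x_k-\tilde x_k\|\le2\delta,\qquad\sigma_{k-1}\|B_k-\tilde B_k\|_F\le80\delta .\tag{2.3}$$

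PROOF. We have $r_{k+1}=h(x_{k+1})-h(x_k)-(B_k-I)s_k$. Hence $\theta_k\le\kappa+\eta$ and $\sigma_{k+1}\le\theta_k\sigma_k/(1-\eta)$, which gives (2.2).

Put $\mu_j=\max(\sigma_j,\tilde\sigma_j)$. The map $u\mapsto\chi(\|u\|/\eta)u$ is 3-Lipschitz and bounded by 1. Since $\theta_j,\tilde\theta_j\le1$, it follows that

$$\mu_j\|D_j-\tilde D_j\|_F\le5(\|r_{j+1}-\tilde r_{j+1}\|+\|s_j-\tilde s_j\|).$$

Suppose that $\|x_j-\tilde x_j\|\le2\delta$ for $j\le k$. Then the right side is at most $40\delta$ for $j<k$. As $\Pi$ is nonexpansive and $\mu_{j+1}\le\mu_j/2$, summation gives the second estimate in (2.3).

If $D_j\ne\tilde D_j$, one of $\theta_j,\tilde\theta_j$ is at most $2\eta$, so $\min(\sigma_{j+1},\tilde\sigma_{j+1})\le4\eta\mu_j$. Summing again, we obtain

$$\min(\sigma_k,\tilde\sigma_k)\|B_k-\tilde B_k\|_F\le320\eta\delta .$$

Let $\zeta=(x_{k+1}-y)-(\tilde x_{k+1}-\tilde y)$. From $x_{k+1}-y=-h(x_k)-(B_k-I)s_k$ we get

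$$\|\zeta\|\le2\kappa\delta+\eta(\|\zeta\|+3\delta)+320\eta\delta .$$

Thus $\|\zeta\|\le\lambda\delta$, which completes the induction. □

For a half-open dyadic cube $Q$ of side $\ell$, let $Q^*$ be the concentric cube of side $60\sqrt n\,\ell$. Let $(u')_Q$ be the mean of $u'$ over $Q$, and put

$$\alpha_Q(u)=\ell^{-1}\inf_a\|u(x)-a-(u')_Qx\|_{L^2(Q^*)} .$$

The next lemma is a variant of the theorem of Dorronsoro (1985).

**LEMMA 2.2.** *If $u$ is Lipschitz on $R^n$, then*

$$\sum_{Q\subset S(x_0,R)}\alpha_Q(u)^2\le C\int_{S(x_0,CR)}\|u'\|_F^2 .$$

PROOF. Subtract the mean of $u$, multiply by a cutoff and use Poincaré's inequality. This reduces the claim to $\sum_Q\alpha_Q(u)^2\le C\|u'\|_2^2$ for $u\in H^1(R^n)$.

Write $u=\sum u_i$, where the Fourier transform of $u_i$ is supported at frequencies of length in $[2^i,2^{i+1})$. Poincaré's inequality, applied twice, gives $\alpha_Q(u_i)\le C\ell\|u_i''\|_{L^2(Q^*)}$. Writing $(u_i')_Q$ as a boundary integral and using the trace inequality gives

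$$\alpha_Q(u_i)^2\le C\ell^{-2}\|u_i\|_{L^2(Q^*)}^2+C\ell^{-1}\|u_i\|_{L^2(Q)}\|u_i'\|_{L^2(Q)} .$$

For $\ell=2^{-j}$, use the first bound if $i<j$ and the second if $i\ge j$. Since $\alpha_Q$ is a seminorm,

$$\Big(\sum_{\ell(Q)=2^{-j}}\alpha_Q(u)^2\Big)^{1/2}\le C\sum_i2^{-|i-j|/2}\|u_i'\|_2 .$$

Young's inequality and Plancherel's theorem finish the proof. □

We call $x_0$ a *Lebesgue point* of $F'$ if $F'(x_0)$ exists and the mean of $\|F'-F'(x_0)\|^2$ over $S(x_0,R)$ tends to zero with $R$. For locally Lipschitz $F$, almost every point is a Lebesgue point.

**THEOREM 2.1.** *Let $x_0$ be a Lebesgue point of $F'$, let $F'(x_0)$ be nonsingular, and let (1.3) hold with $\kappa<1/2$. Suppose that*

$$\|F'(x_0)^{-1}B_0-I\|_F\le b,\qquad0<b\le(1-2\kappa)/3200 .$$

*Then for all $x^*$ in a set of density one at $x_0$, the iteration (1.1) with $y=F(x^*)$ does not break down and satisfies $\sum_k\rho_k^2\le400b^2$. In particular, it converges q-superlinearly and*

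$$\|x_k-x^*\|\le(20b/\sqrt k)^k\|x_0-x^*\|,\qquad k\ge1 .$$

PROOF. The iteration is invariant under left multiplication, so we may assume $F'(x_0)=I$. We extend $h=F-\mathrm{id}$ from a small closed ball to $R^n$ by composing it with the projection onto that ball. By (2.2), this does not affect the iteration when $x^*$ is close to $x_0$. We run (2.1) and regard all quantities as functions of $w=x^*$. By (2.3), $\sigma_k$ is 6-Lipschitz.

*A filtration.* If $k\ge1$ and $\sigma_k(w)>0$, let $Q_k(w)$ be the largest dyadic cube containing $w$ with $\operatorname{diam}Q\le\inf_Q\sigma_k$. Otherwise put $Q_k(w)=\{w\}$. Maximality gives

$$\sigma_k(w)/14\le\operatorname{diam}Q_k(w)\le\sigma_k(w).$$

The resulting partitions are nested, and by (2.2) a cube belongs to at most four of them.

Let $\Omega$ be the union of the sets $Q_1(w)$ for $w\in S(x_0,R)$. Then $S(x_0,R)\subset\Omega\subset S(x_0,2R)$. Give $\Omega$ normalized Lebesgue measure, and let $\mathsf E_k$ be conditional expectation with respect to the $k$-th partition. Define

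$$M_k=\mathsf E_kF',\qquad\Delta_k=M_{k+1}-M_k,\qquad E_k=B_k-M_k,$$

$$\xi_k=(F(x_{k+1})-F(x_k)-M_ks_k)/\sigma_k,$$

with $\xi_k=0$ if $\sigma_k=0$. Lemma 2.1 implies

$$\|E_k-\mathsf E_kE_k\|_F\le240\,\theta_{k-1}.\tag{2.4}$$

*Small error terms.* On a cube $Q$ of the $k$-th partition, both $x_k$ and $x_{k+1}$ lie in $Q^*$. By (2.3), they are bi-Lipschitz functions of $w$ with constants independent of $k$. A change of variables therefore gives $\int_Q\|\xi_k\|^2\le C\alpha_Q(h)^2$.

By Lemma 2.2, orthogonality of the $\Delta_k$ and the Lebesgue point property, the mean of

$$Z=\sum_{k\ge1}(\|\xi_k\|^2+\|\Delta_k\|_F^2)$$

tends to zero as $R\to0$. The matrices $\mathsf E_kE_k$ are uniformly bounded. Hence, by Doob's inequality,

$$N=\sup_K\Big|\sum_{k=1}^{K}\langle\mathsf E_kE_k,\Delta_k\rangle\Big|\qquad\text{and}\qquad\sup_k\|M_k-I\|_F$$

tend to zero in mean square.

*The Frobenius estimate.* If the $k$-th update is unmodified and $u=s_k/\sigma_k$, then

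$$B_{k+1}-M_k=E_k(I-uu^\top)+\xi_ku^\top,\qquad\theta_k=\|\xi_k-E_ku\| .$$

Consequently,

$$\|B_{k+1}-M_k\|_F^2\le\|E_k\|_F^2-\theta_k^2/2+2\|\xi_k\|^2 .$$

This also holds when $\sigma_k=0$. By (2.4), $B_{k+1}-M_k$ differs from $\mathsf E_kE_k$ by at most $240\theta_{k-1}+\theta_k$. Expanding $E_{k+1}=B_{k+1}-M_k-\Delta_k$, we find

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\tfrac38\theta_k^2+\tfrac18\theta_{k-1}^2+2\|\xi_k\|^2+C\|\Delta_k\|_F^2-2\langle\mathsf E_kE_k,\Delta_k\rangle .$$

Thus, if the updates $0,\dots,K-1$ are unmodified,

$$\|E_K\|_F^2+\frac14\sum_{k<K}\theta_k^2\le\|E_1\|_F^2+\theta_0^2+CZ+2N .\tag{2.5}$$

*Conclusion.* Differentiability at $x_0$ gives $\theta_0\le b+o(1)$ as $R\to0$. So the first update is unmodified and $\|B_1-I\|_F\le2b+o(1)$. With probability tending to one, the right side of (2.5) is at most $9b^2$, and $\|\xi_k\|\le b$ and $\|M_k-I\|_F\le b$ for all $k$.

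On this event, (2.5) gives $\|E_K\|_F\le3b$. Hence $\theta_K\le4b$ and $\|B_K+D_K-I\|_F\le8b\le\eta$. By induction, every update is unmodified and $\sum\theta_k^2\le36b^2$. Since $\rho_k\le3\theta_k/(1-\eta)$, we get $\sum\rho_k^2\le400b^2$. The error bound follows from the inequality of arithmetic and geometric means. □

**COROLLARY 2.1.** *In (1.2), let $f$ be $C^1$ with nonsingular derivative. Let $g$ be locally Lipschitz with $\|f'(x)^{-1}g'(x)\|\le e<1/5$ almost everywhere. Then almost every $x_0$ satisfies the hypotheses on $x_0$ in Theorem 2.1.*

Indeed, at almost every $x_0$, (1.3) holds with any $\kappa>2e/(1-e)$.

## 3. A counterexample

**THEOREM 3.1.** *Let $n\ge5$, $1/2<\kappa<1$ and $\varepsilon_0>0$. Let $\mu$ be a Borel probability measure on the pairs $(x_0,B_0)$ with $B_0$ nonsingular. There are a map $g:R^n\to R^n$ and a set $G\subset[0,1]^n$ with*

$$\operatorname{Lip}g\le\kappa,\qquad|G|>1-\varepsilon_0,\qquad g'(x)=0\quad(x\in G),$$

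*which have the following property. For almost every $x^*\in G$ and $\mu$-almost every $(x_0,B_0)$, the iteration (1.1) with $F=\mathrm{id}+g$ and $y=F(x^*)$ breaks down, or*

$$\sup_k\rho_k=\infty,\qquad\text{or}\qquad\limsup_k\|x_k-x^*\|^{1/k}\ge1 .$$

*In particular, it does not converge q-linearly.*

The construction uses spikes. A spike of height $\delta$ around a subspace of codimension three occupies volume $O(\delta^3)$, but an iterate that hits it can add $\delta^2$ to $\|B_k-I\|_F^2$. When $\kappa>1/2$, a few steps through steep regions of $g$ send a fixed proportion of all runs onto the spike. The difficulty is that the steep regions must also have very small volume. Lemma 3.1 overcomes this by letting different runs use the same small set at different times.

Call $h:R^n\to R^n$ *admissible* if it is bounded and $\operatorname{Lip}h<\kappa$. Let $U(h)$ be the open set on which $h$ is locally constant. A *run* for $h$ is the iteration (1.1) for $x+h(x)=y$. Fix $T\ge1$. A run *jumps* if it breaks down or if $\|r_{k+1}\|>T\|r_k\|$ for some $k$.

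Jumping is an open condition in $(y,x_0,B_0,h)$, under locally uniform convergence of $\kappa$-Lipschitz maps. This needs comment only when $B_k$ is the first singular matrix. In that case $r_k\ne0$. A nearby run either breaks down or has a very long step

$$s_k=-(\det B_{k-1}/\det B_k)\,B_{k-1}^{-1}r_k,$$

and $\|r_{k+1}\|\ge(1-\kappa)\|s_k\|-\|r_k\|$.

A run for a constant $h$ is called *free*. Gay (1979) proved that on a nonsingular linear system, (1.1) stops within $2n$ steps unless it breaks down. This applies to free runs. They also satisfy

$$\|B_{k+1}-I\|_F^2=\|B_k-I\|_F^2-\|(B_k-I)s_k\|^2/\|s_k\|^2 .\tag{3.1}$$

We begin with the scalar secant method.

**LEMMA 3.1.** *For each integer $J\ge1$ and each $\gamma>0$, there is an $N$ with the following property. For every $\tau\in(0,1/10)$, there are a 1-periodic function $\psi$ with $\operatorname{Lip}\psi\le\tau$ and finitely many disjoint closed intervals in $(0,1)$, called atoms, on each of which $\psi$ is constant. Some atoms carry a label from $\{1,\dots,J\}$, and the unlabelled atoms have total length at least $1-\gamma$.*

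*For all $y\in[0,1]$ outside a set of measure at most $\gamma$, the iteration (1.1) for $z+\psi(z)=y$, started with $z_0=y$ and slope $b_0=1$, satisfies:*

(i) *It stops at a step $K$ with $J\le K\le N$, and all iterates are interior to atoms.*

(ii) *The atoms containing $z_{K-J},\dots,z_{K-1}$ have labels $1,\dots,J$, and the atom containing $z_K$ is unlabelled.*

(iii) *Throughout, $|b_k-1|\le\tau$ and $|r_{k+1}|\le\tau|r_k|$.*

PROOF. We create the atoms one after another. At its creation, each atom independently receives each particular label with probability $p$, and no label with probability $1-Jp$. Choose $p$ small, then $N$ large, then an integer $M_0$ large, all depending only on $J$ and $\gamma$. Put

$$M_{k+1}=2M_k^2,\qquad L_N=8M_N^2\tau_1,\qquad L_k=3^{M_k}L_{k+1},$$

where $\tau_1>0$ is so small that $L_0\le\tau$ and $8M_N^3\tau_1\le1$.

*Tasks.* A task of index $k$ is a closed interval $Y$ of right-hand sides whose runs are already determined up to $z_k=y+a$. The number $a$ and the earlier residuals, slopes and visited atoms are the same for all $y\in Y$. The function $\psi$ is not yet defined on $X=Y+a$. We start from $Y=[0,1]$, $k=0$, $a=0$.

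If the residual at $z_k$ is $r=a+\psi(z_k)$, the next iterate is $z_k-\Phi(r)$. Here $\Phi(r)=r$ for $k=0$, and otherwise

$$\Phi(r)=r/b_k,\qquad b_k=b_{k-1}(1-r/r_{k-1}).$$

We shall always have $0\le r_k\le\tau_1r_{k-1}/(8N)$. This gives (iii), and $|\Phi'-1|\le\tau_1$ in the relevant range.

If $k=N$, or if the last $J$ visited atoms have labels $1,\dots,J$, we *close* the task. That is, we make $X$ an atom with $\psi=-a$, so that its runs stop.

Otherwise, put $M=M_k$. Divide $X$ into cells of a very small length $d$, grouped in blocks of $M$ cells. In each block we create generations $0,\dots,M-1$ of atoms, from right to left.

Generation 0 is one interval of length $(1-1/M)d$, centered in the rightmost cell, with $\psi=-a+d$. Suppose that generation $i<M-1$ is complete. Each of its atoms $A$, with value $\psi=-a+r$, defines a task of index $k+1$. This task has right-hand sides $A-a$ and offset $a-\Phi(r)$, so it occupies $A-\Phi(r)$. We carry out all these tasks recursively. All atoms created in doing so form generation $i+1$.

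*Geometry.* We claim that a task of index $k$ can be carried out so that:

- its atoms lie in $X$ and cover all but a fraction $2/M_k$ of $X$;
- $\psi$ is $L_k$-Lipschitz on their union;
- $|\psi+a|$ is as small there as we please.

This is clear for a closed task. For the others we use downward induction on $k$.

Carry out the subtasks with sufficiently small amplitudes. Since $|\Phi'-1|\le\tau_1$, all values $r$ and $\Phi(r)$ in a block are then within $2M\tau_1d$ of $d$. Generation $i$ therefore lies in the $(i+1)$-st cell from the right, at distance at least $d/(4M)$ from its ends. Difference quotients of $\psi$ between different cells are at most $8M^2\tau_1\le L_k$.

Suppose that $\psi$ is $L$-Lipschitz on one generation, with $L_{k+1}\le L\le\tau$. The map $z\mapsto z-\Phi(a+\psi(z))$ multiplies distances by at least $1-2L$. So the new tasks occupy disjoint closed intervals, and the values $-a+\Phi(r)$ define a $2L$-Lipschitz function on their union. With small enough amplitudes in these tasks, $\psi$ is $3L$-Lipschitz on the next generation. This gives the constant $L_k$.

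The uncovered fraction is at most $1/M_k+2M_k/M_{k+1}=2/M_k$. Finally, $|\psi+a|\le2d$. The claim follows. We extend $\psi$ periodically and interpolate linearly between atoms.

*Labels.* In a task that is not closed, at most a fraction $3/M_k$ of the right-hand sides belong to no subtask. The total measure lost in this way is at most $6/M_0$.

For fixed $y$, the point $z_k$ is determined before the atom containing it is created. That atom is created after the atoms visited earlier. Each visited label is therefore a fresh independent draw. The probability that a run reaches index $N$ without meeting the word $1,\dots,J$ is at most $(1-p^J)^{\lfloor N/J\rfloor}$.

The probability that the final atom is labelled is at most $Jp$, and so is the expected length of the labelled atoms. With our choice of $p$, $N$ and $M_0$, Markov's inequality yields a realization with the required properties. □

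Let $e_1,\dots,e_n$ be the coordinate vectors. A *pattern* is an admissible map that is periodic with respect to an orthogonal image of $Z^n$. Measuring sets in a period cube, we define:

- $\nu(\phi)$, the measure of the complement of $U(\phi)$;
- $\omega(\phi)$, the measure of the closure of $\{x:\phi(x)\notin Re_1\}$;
- $\pi(\phi,B)$, the measure of the set of $y$ for which the run from $(x_0,B_0)=(y,B)$ does not jump.

The *cost* of $\phi$ at $B$ is $c(\phi,B)=\nu(\phi)+\pi(\phi,B)$. By openness and Fatou's lemma, it is upper semicontinuous in $B$.

The next lemma lets us precede a run by finitely many steps through other maps, at negligible cost.

**LEMMA 3.2.** *Let $B=I+te_1e_2^\top$. Let $\phi,\phi_1,\dots,\phi_J$ be $Z^n$-periodic patterns, with $\phi_1,\dots,\phi_J$ independent of the first coordinate. Put*

$$X_0(y)=y,\qquad X_j=X_{j-1}-B^{-1}(X_{j-1}+\phi_j(X_{j-1})-y).$$

*Let $\pi_0$ be the proportion of $y$ for which the run for $\phi$ from $(X_J(y),B)$ does not jump. For every $\gamma>0$, there is a pattern $\tilde\phi$ with*

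$$c(\tilde\phi,B)\le\nu(\phi)+\pi_0+\gamma,\qquad\omega(\tilde\phi)\le\omega(\phi)+\gamma .$$

PROOF. Putting two zero maps in front of the list does not change $X_J$, so assume $\phi_1=\phi_2=0$. Apply Lemma 3.1 with $\gamma/3$.

Choose periodic Lipschitz cutoffs $\chi_0,\dots,\chi_J$ with values in $[0,1]$ and disjoint supports. Let $\chi_0=1$ on the unlabelled atoms and $\chi_j=1$ on those with label $j$. For a large integer $1/\varepsilon$ and a uniformly random $a\in[0,1]^n$, put

$$\tilde\phi(x)=\psi(x^1)e_1+\varepsilon\chi_0(x^1)\phi(x/\varepsilon+a)+\varepsilon\sum_{j=1}^J\chi_j(x^1)\phi_j(x/\varepsilon+a),$$

where $x^1$ is the first coordinate. For small $\tau$, and then small $\varepsilon$, this is a pattern. Its values of $\nu$ and $\omega$ exceed those of $\phi$ by at most $\gamma/3$.

Let $y^1$ be a good right-hand side of Lemma 3.1. Without the terms containing $\varepsilon$, the run from $(y,B)$ is

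$$x_k=y+(z_k-y^1)e_1,\qquad B_k=B+(b_k-1)e_1e_1^\top .$$

Write the run for $\tilde\phi$ as $x_k+\varepsilon d_k$, with matrices $\tilde B_k$. Its residuals are $r_k+\varepsilon(d_k+\varphi_k)$, where $\varphi_k$ is the value of the pattern used on the atom containing $z_k$.

As long as the $d_j$ are bounded, the update formula and (iii) give $\|\tilde B_k-B_k\|=O(\varepsilon/\|s_{k-1}\|)$. Hence $(\tilde B_k^{-1}-B_k^{-1})r_k=O(\tau\varepsilon)$. By induction on $k<K\le N$, the $d_k$ remain bounded and

$$d_{k+1}=d_k-B^{-1}(d_k+\varphi_k)+O(\tau)\tag{3.2}$$

for all sufficiently small $\varepsilon$. The constants depend on $N$, $B$ and the patterns, but not on $\tau$.

Since $(I-B^{-1})^2=0$, the two steps with labels 1 and 2 reduce $d_k$ to $O(\tau)$. Put $y'=x_K/\varepsilon+a$, which is uniform modulo $Z^n$. The $\phi_j$ do not depend on the first coordinate, so the remaining steps of (3.2) give

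$$y'+d_K=X_J(y')+O(\tau),\qquad\tilde B_K=B+O(\tau).$$

Near $x_K$, the substitution $x'=x/\varepsilon+a$ turns the equation into $x'+\phi(x')=y'$. By openness, the run jumps whenever $y'$ lies in a given compact subset of the set where the run from $(X_J(y'),B)$ jumps, provided that $\tau$ and then $\varepsilon$ are small. The mean of $\pi(\tilde\phi,B)$ over $a$ is therefore at most $\pi_0+2\gamma/3$. A suitable choice of $a$ completes the proof. □

We also need to insert a pattern near the solution of a run that has stopped. Inserting it everywhere would disturb the earlier iterates, so we insert it sparsely.

Let $h$ be admissible, $O\subset U(h)$ bounded and open, $\phi$ a pattern, and $0<q<1$. Take a randomly shifted grid of mesh $\sqrt\varepsilon$. Select each of its closed cubes contained in $O$ independently with probability $q$. On each selected cube $Q$, add to $h$ the term

$$\varepsilon\min\{1,\varepsilon^{-2/3}\operatorname{dist}(x,\partial Q)\}\,\phi(x/\varepsilon+a_Q),$$

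where the $a_Q$ are independent and uniform in a period cube. We call this a *round*. For small $\varepsilon$, the result is admissible.

We allow $O$ to be a finite disjoint union of open sets, each with its own pattern. For periodic $h$, rounds may be performed on the torus. We then assume that no earlier iterate is congruent to the solution modulo $Z^n$.

**LEMMA 3.3.** *Suppose that a run for $h$ stops at step $K$, at $w\in O$, with matrix $B$. After a round, the new run has $B_K=B+O(\varepsilon)$. Apart from an event of probability $o(1)$ as $\varepsilon\to0$, the following hold.*

(a) *If the cube of $w$ is not selected, or if $\phi$ is constant, the new run jumps or is free from step $K$ onward. In the latter case it stops within $2n$ further steps, in the same cube, at a point where the new map is locally constant.*

(b) *Given that the cube of $w$ is selected, the probability that no cube containing an earlier iterate is selected is at least $1-Kq$. In this case $x_K=w$, and the conditional probability of no jump is at most $\pi(\phi,B)+o(1)$.*

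PROOF. With probability $1-o(1)$, the cube of $w$ lies in $O$, contains no earlier iterate, and has its boundary at distance at least $2\varepsilon^{2/3}$ from $w$. The perturbation is $O(\varepsilon)$ and $h$ is Lipschitz. Thus $x_K=w+O(\varepsilon)$ and $B_K=B+O(\varepsilon)$.

Unless the run jumps, its next $2n$ iterates remain within $O(\varepsilon)$ of $w$. Gay's theorem gives (a).

In case (b), the iterates up to $x_K$ are unchanged. After rescaling, the run continues as a run for $\phi$ whose starting point and right-hand side both equal the uniform point $w/\varepsilon+a_Q$. Openness and Fatou's lemma give the bound. □

We shall perform finitely many rounds in succession. In each, $\varepsilon$ is chosen after the earlier rounds, so small that all $o(1)$ terms, averaged over the data, are negligible. By openness, this includes the probability of destroying an existing jump.

Given $K\ge1$ and $\gamma\in(0,1)$, we *saturate* $O$ as follows. Perform rounds $i=0,\dots,m-1$ with $q_i=\gamma/(K+2ni)$, and remove the selected cubes from $O$ after each round. Since $\sum q_i=\infty$, we can choose $m=m(\gamma,K,n)$ with $\prod(1-q_i)\le\gamma$. The set $U(h)$ loses measure at most $(\nu(\phi)+o(1))|O|$.

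Consider a run that initially stops in $O$ within $K$ steps. Until it jumps or its solution is selected, it acquires at most one free run per round. Before round $i$ it therefore stops within $K+2ni$ steps. Suppose that, outside an event of probability $\gamma'$, its successive final matrices until then lie in a set $\mathcal B$. By Lemma 3.3, its probability of not jumping after saturation is at most

$$2\gamma+\gamma'+\sup_{B\in\mathcal B}\pi(\phi,B)+o(1).\tag{3.3}$$

**LEMMA 3.4.** *If $n\ge5$ and $\kappa>1/2$, there are patterns of arbitrarily small cost at $I$.*

PROOF. Define

$$\Gamma(t)=\lim_{\omega_0\downarrow0}\ \inf\{c(\phi,I+te_1e_2^\top):\omega(\phi)<\omega_0\},\qquad\Gamma^*(t)=\sup_{s\ge t}\Gamma(s)\le1 .$$

By orthogonal invariance, the value $\Gamma(\|v\|)$ applies equally to $I+e_1v^\top$ for any $v\perp e_1$. Put $B=I+te_1e_2^\top$.

If $t>T$, apply Lemma 3.2 with $\phi=0$, $J=1$ and the constant map $\phi_1=-Be_2$. Then $X_1=y+e_2$, $r_0=e_2$ and $r_1=te_1$, so every run jumps. Hence $\Gamma(t)=0$ for $t>T$.

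*Concentrating the iterates.* Let $t\ge0$ be arbitrary. Since $\kappa>1/2$, there are $J$ and $\beta\in(1/2,\kappa)$ with

$$\beta+\beta^2+\dots+\beta^J=1 .\tag{3.4}$$

Let $P$ be the orthogonal projection onto $V=\operatorname{span}(e_3,e_4,e_5)$. Let $\Lambda:V\to V$ apply to each coordinate the 1-periodic, 1-Lipschitz zigzag that equals the identity on $[-1/4,1/4]$. In Lemma 3.2, take

$$\phi_j=-\beta\Lambda\circ P\quad(j<J),\qquad\phi_J=\beta\Lambda\circ P .$$

As $B$ fixes $V$, we have $X_j=y-\phi_j(X_{j-1})$. Thus $X_J=y+\zeta(y)$ with $\zeta\in V$ and $\|\zeta\|_\infty\le1/4$.

If $\|Py\|_\infty<1/8$, then $PX_j=(1+\beta+\dots+\beta^j)Py$ for $j<J$. By (3.4), $PX_J=0$. This holds on a set of right-hand sides of measure $1/64$.

*One spike.* For $0<\delta<1/100$, put

$$h(x)=\max\{0,\ \delta-\tfrac12\operatorname{dist}(Px,Z^3)\}\,e_1,\qquad O=U(h).$$

The complement of $O$ in the torus has measure at most $34\delta^3$.

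Let $y\in O$ and $h(y+\zeta)=\sigma e_1$. If $\sigma=0$, the run from $(y+\zeta,B)$ stops at $y$ with matrix $B$. If $\sigma>0$, then $\zeta\ne0$ and

$$s_0=-\zeta-\sigma e_1,\qquad x_1=y-\sigma e_1,\qquad B_1=B+\frac{\sigma e_1(\zeta+\sigma e_1)^\top}{\|\zeta\|^2+\sigma^2}.$$

The next step is parallel to $e_1$ and resets the first column to $e_1$. The step after it reaches $y$. In both cases the run stops within three steps, with final matrix $I+e_1v(y)^\top$, where

$$v(y)=te_2+\frac{\sigma\zeta}{\|\zeta\|^2+\sigma^2}.$$

The fraction is read as zero if $\sigma=0$. The function $v$ is continuous on $O$, and $\|v\|\ge t$.

Let $O'=\{y\in O:\|Py\|_\infty<1/8\}$, so that $|O'|\ge1/100$. On $O'$ we have $\sigma=\delta$ and $2\delta<\|\zeta\|<1/4$. Therefore $\|v\|^2\ge t^2+\delta^2$ on $O'$.

*Continuing at a finer scale.* Fix $\gamma$, let $m=m(\gamma,3,n)$, and take $\omega_0\le\gamma/(m(3+2nm))$. By continuity of $v$ and semicontinuity of the cost, we can cover $O$, up to measure $\gamma$, by finitely many disjoint open sets $O_l$ with the following properties.

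Each $O_l$ lies in $O'$ or is disjoint from it. To each belong a pattern $\hat\phi_l$ with $\omega(\hat\phi_l)<\omega_0$ and an open set $\mathcal B_l$ containing $I+e_1v(y)^\top$ for all $y\in O_l$. On $\mathcal B_l$, the cost of $\hat\phi_l$ is less than $\Gamma^*(\sqrt{t^2+\delta^2})+\gamma$ if $O_l\subset O'$, and less than $\Gamma^*(t)+\gamma$ otherwise.

Saturate these sets on the torus, obtaining a random pattern $\phi$ with $\omega(\phi)\le\omega_0+o(1)$. We must check that the final matrices remain in $\mathcal B_l$.

The earlier iterates of each run are distinct modulo $Z^n$. For small $\varepsilon$ they lie in different grid cubes, so each is determined before the shift $a_Q$ of its cube is used. Hence, outside an event of probability $m(3+2nm)\omega_0+o(1)\le\gamma+o(1)$, all terms added near these iterates take values in $Re_1$.

In that case only the first row of the matrix is ever updated. All iterates after $x_0$ lie on $y+Re_1$, and the additional free runs change only the first column, by resetting it to $e_1$. The final matrices are thus $I+e_1v(y)^\top+o(1)$, as required.

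Apply (3.3), choose a realization of $\phi$, and apply Lemma 3.2. Letting $\gamma\to0$, we obtain

$$\Gamma(t)\le68\delta^3+\tfrac1{100}\Gamma^*(\sqrt{t^2+\delta^2})+\tfrac{99}{100}\Gamma^*(t).$$

Since $\Gamma^*$ is nonincreasing, taking suprema gives

$$\Gamma^*(t)\le6800\,\delta^3+\Gamma^*(\sqrt{t^2+\delta^2}).$$

After at most $(T^2+1)/\delta^2$ applications starting from $t=0$, the argument exceeds $T$. Therefore $\Gamma^*(0)\le6800(T^2+1)\delta$. Now let $\delta\to0$. □

PROOF OF THEOREM 3.1. Give the data $(y,x_0,B_0)$ the product of a standard Gaussian measure and $\mu$. Say that a run has property $A_j$ if it jumps with $T=j$, or if $\|r_k\|>1/k$ for some $k\ge j$. This is an open condition.

Starting from $h_1=0$, we construct admissible maps $h_j$. Put $U_j=(0,1)^n\cap U(h_j)$ and $Y_j=(\mathrm{id}+h_j)(U_j)$. We claim that $h_{j+1}$ can be chosen arbitrarily close to $h_j$ in the supremum norm, with

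$$|U_j\setminus U_{j+1}|\le2^{-j}\varepsilon_0/3,\qquad\Pr(y\in Y_j,\ \text{the run for }h_{j+1}\text{ lacks }A_j)<2^{-j}.\tag{3.5}$$

Take $T=j$ and a small $\gamma>0$. By Lemma 3.4, there are a pattern $\phi$ and $\delta\in(0,1/4)$ such that $c(\phi,B)<\gamma$ whenever $\|B-I\|_F\le2\delta$.

A run for $h_j$ with $y\in Y_j$ that lacks $A_j$ converges to a point of $U_j$. By Gay's theorem, it stops. Discarding probability $\gamma$, we may assume that it stops within $K$ steps with $\|B-I\|_F\le M$, for fixed $K\ge1$ and $M$.

*Bringing the matrices near $I$.* Perform rounds with $q_i=1/(2(K+2ni))$ on the part of $(0,1)^n$ where the current map is locally constant. In each round, use the constant pattern $e_l$, with $l$ chosen uniformly at random. These rounds remove only measure $o(1)$ from $U_j$. By Lemma 3.3(a) and (3.1), a run that does not jump gains at most $2n$ steps per round, and its final value of $\|B-I\|_F$ increases by at most $o(1)$.

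Suppose that $\delta\le\|B-I\|_F\le M+1$. For some $l$ we have $\|(B-I)e_l\|\ge\delta/\sqrt n$. With $u=B^{-1}e_l$,

$$d:=\|(B-I)u\|=\|e_l-u\|\ge\frac{\delta}{\sqrt n\,(M+2)},\qquad\|u\|\le1+d .$$

By Lemma 3.3(b), with probability at least $q_i/(2n)-o(1)$ the new free run begins in the direction $u+o(1)$. By (3.1), $\|B-I\|_F^2$ then falls by at least a positive amount depending only on $\delta$, $M$ and $n$.

Only a bounded number of such decreases is possible, whereas $\sum q_i=\infty$. After a fixed number of rounds, apart from probability $\gamma+o(1)$, every run under consideration therefore jumps or stops with $\|B-I\|_F\le3\delta/2$.

*Producing the jump.* Now saturate the locally constant part of $(0,1)^n$ with $\phi$, using the new bound on the stopping times. By (3.1), the final matrices stay within $2\delta$ of $I$ until the solution is selected. By (3.3), the probability in (3.5) has mean $O(\gamma)$. The loss of measure is also $O(\gamma)$. A small $\gamma$ and a suitable realization give (3.5).

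*The limit.* Choose compact sets $G_j\subset U_j$ with $|U_j\setminus G_j|\le2^{-j}\varepsilon_0/3$. Take the successive perturbations so small that $h_j$ converges uniformly to a map $g$ with the following two properties for every $j$:

- $(\mathrm{id}+g)(G_j)\subset Y_j$;
- the probability bound in (3.5) holds with $g$ in place of $h_{j+1}$.

The first is possible because $Y_j$ is open. The second is possible by openness of $A_j$ and Fatou's lemma.

Then $\operatorname{Lip}g\le\kappa$, and $G=\bigcap G_j$ has measure greater than $1-\varepsilon_0$. The derivatives $h_j'$ vanish on $G$ and converge weak-star to $g'$. After removing a null set, we have $g'=0$ on $G$.

By the Borel–Cantelli lemma, almost every run with $y\in F(G)$ has property $A_j$ for all large $j$. Such a run breaks down, or has unbounded residual ratios, or has $\|r_k\|>1/k$ infinitely often. Since $F$ is bi-Lipschitz, this is the assertion. □

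*Remark 1.* Let $\mu$ make $x_0$ uniform in $[0,1]^n$ and $B_0=I$. At almost every $x_0\in G$, the point $x_0$ is a Lebesgue point of $F'$, (1.3) holds, and $B_0=F'(x_0)$ exactly. Yet the solutions to which (1.1) converges q-linearly have density zero at $x_0$. So for $n\ge5$, the constant $1/2$ in Theorem 2.1 cannot be increased.

*Remark 2.* With $f(x)=x-y$ and $B_0=I$, the iteration of Chen (1990) is $x_{k+1}=y-g(x_k)$. For the map of Theorem 3.1, it converges from every starting point, and q-superlinearly whenever $x^*\in G$. The failure of (1.1) is therefore caused by including $g$ in the update.

*Remark 3.* Theorem 3.1 excludes q-linear convergence. It does not assert that the iterates diverge, and it does not exclude fast convergence in the r-sense. We have not settled the endpoint $\kappa=1/2$, or the sharp constant in dimensions $2\le n\le4$.
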